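\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Projected coordinate search for black-box optimization\\ over unknown convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a black-box function over a closed convex set on which every step is projected. Projected coordinate directions are known to suffice when the set has a smooth boundary. We prove that, when composed, they suffice on every closed convex set, even if the algorithm never sees the projected points. The key result is geometric: a predefined sequence of $10n$ coordinate sweeps, the same for all sets, contains a majority of sweeps whose finite differences recover the gradient along all feasible displacements. This yields an $\epsilon$-stationary point with $O(n\epsilon^{-2})$ feasible evaluations by a randomized method, which is the optimal order without constraints, and with $O(n^2\epsilon^{-2})$ by a deterministic one. No constant depends on the geometry of the set. In the same model, polling directly from the incumbent may need exponentially many trials to find one decrease. With random directions, we also recover the unconstrained two-point rate for nonsmooth convex objectives and extend the analysis to weakly convex ones.
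\end{abstract}

\noindent\textbf{AMS classification:} 90C56, 90C30, 90C26, 90C60

\section{Introduction}

This work concerns the problem
\begin{equation}\label{eq:P}
\min\ f(x)\quad\text{s.t. } x\in C,
\end{equation}
where $C\subseteq\R^n$, $n\ge2$, is nonempty, closed and convex. The set may have corners, be arbitrarily thin, have empty interior or be unbounded. It enters the algorithms only through the Euclidean projection $P_C$. The derivatives of $f$ are unavailable, and $f$ can be evaluated only at points of $C$.

Pattern search methods \cite{HJ} poll the objective along a set of directions. Without constraints, the coordinate directions give an $\epsilon$-stationary point in $O(n^2\epsilon^{-2})$ evaluations \cite{Vic}, and random directions reduce this to $O(n\epsilon^{-2})$ \cite{GRVZ}. With constraints, one usually either builds the directions from a local description of $C$ \cite{LT,LST} or lets them become dense in the sphere \cite{AD}. Recent complexity results follow the first route. Roberts and Royer \cite{RR} give a condition on polling sets for general convex constraints and construct such sets for polyhedra. Greenstein and Hallak \cite{GH} use a direction oracle or the normal to the boundary.

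Other methods need only projections, but they compute with the projected points. The reformulation of \cite{GSL} uses the distance between a point and its projection, and the hybrid method of \cite{CKR} forms simplex gradients. The trust-region method of Hough and Roberts \cite{HR} maintains well-poised feasible interpolation sets and has complexity $O(\epsilon^{-2})$ on convex sets with nonempty interior.

Our starting point is a proposal of Jia, Lapucci and Mansueto \cite{JLM}, who poll the $2n$ curves $t\mapsto P_C(x\pm te_i)$. If $C$ is a convex body with smooth boundary, the initial velocities of these curves positively span the tangent cone, and a subsequence of the iterates converges to a stationary point. They give no rate and leave more general sets open. Their method has a feature that the above constrained methods lack: its decisions depend on function values alone. It consults neither a description of $C$ nor the coordinates of a projected point. We call such methods \emph{blind}. They apply, for instance, when one commands increments to a device that enforces its own constraints and reports only a performance index.

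The question behind \cite{JLM} is how far a predefined search scheme can go. There are two obstacles. Finitely many velocities cannot generate a nonpolyhedral tangent cone. Moreover, a blind method does not know along which direction a difference of function values was measured, so it cannot interpolate.

Our main contribution is to show that blind methods can solve \eqref{eq:P} on every closed convex set, at the evaluation cost of an unconstrained problem. We compose the curves of \cite{JLM} into $10n$ sweeps with decreasing stepsizes. In more than half of these sweeps, whatever $C$ is, the realized steps are the columns of an approximate orthogonal projector that nearly fixes all feasible displacements (Theorem~\ref{th:cascade}). Finite differences can then be used as though no projection had taken place. The resulting method needs $O(n\epsilon^{-2})$ evaluations if it picks a sweep at random, and $O(n^2\epsilon^{-2})$ if it is deterministic (Theorem~\ref{th:smooth}). It can be run with coordinate steps exclusively. For nonsmooth objectives, a different argument shows that the error caused by projecting a random trial point is compensated by moving to that point (Theorem~\ref{th:nonsmooth}). We know of no earlier complexity guarantee for a blind method on general convex sets.

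Section~\ref{sec:set} defines the model and shows that direct polling can be exponentially slow. Section~\ref{sec:curves} proves the geometric result. Section~\ref{sec:alg} presents the algorithm, first for a given gradient estimate and then in derivative-free form. Section~\ref{sec:nonsmooth} treats nonsmooth objectives, and Section~\ref{sec:concl} concludes.

\section{Access to the feasible set}\label{sec:set}

The projection is nonexpansive. The point $p=P_C(z)$ is the unique point of $C$ satisfying
\begin{equation}\label{eq:normal}
(z-p)^T(p-y)\ge0\qquad\forall\,y\in C.
\end{equation}
Expanding $\|z-y\|^2$ also gives
\begin{equation}\label{eq:fejer}
\|p-y\|^2\le\|z-y\|^2-2(z-p)^T(p-y).
\end{equation}
For continuously differentiable $f$ and $L>0$, we measure stationarity by
$$\pi_L(x)=L\,\|x-P_C(x-\nabla f(x)/L)\|.$$
This function is continuous in $x$ and vanishes exactly at the stationary points of \eqref{eq:P}. It is nondecreasing in $L$ \cite[Thm.~10.9]{Beck}, and it equals $\|\nabla f(x)\|$ if $C=\R^n$.

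\begin{definition}
A \emph{blind method} works with a list of feasible points, initially containing $x^0$, to which it refers only by their positions in the list. It has two operations.
\begin{itemize}
\item A \emph{move} selects a listed point $x$ and a vector $d$, and appends $P_C(x+d)$ to the list. Nothing is returned. It is a \emph{coordinate move} if $d$ is a multiple of some $e_i$.
\item An \emph{evaluation} selects a listed point $x$ and returns $f(x)$.
\end{itemize}
Choices may depend on input parameters, past evaluations and internal randomness. The output is a position in the list. Arithmetic is exact.
\end{definition}

The projection-based algorithm of \cite{JLM} is blind, and all its moves start from $x^0$ until a lower value is found. No choice of directions makes this strategy efficient on general sets.

\begin{proposition}\label{pr:lower}
Let $n\ge3$, and consider a possibly randomized blind method that makes at most $N$ moves, all from $x^0=0$. There are a compact convex subset $C\ni0$ of the unit ball and a unit vector $c$ such that $f(x)=c^Tx$ satisfies $\min_Cf\le-1/\sqrt2$ and, with probability at least $1-4Ne^{-n/32}$, every vector $d$ used by the method satisfies
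$$f(P_C(td))=0\qquad\forall\,t\ge0.$$
\end{proposition}

\begin{proof}
Let $(c,w)$ be a uniformly random orthonormal pair. Write each vector as $y=y_cc+y_ww+\bar y$ with $\bar y$ orthogonal to $c$ and $w$, and set
$$C=\{y\mid y_c\le0,\ \|\bar y\|-y_w\le y_c,\ \|y\|\le1\}.$$
This set contains $(w-c)/\sqrt2$, where $f=-1/\sqrt2$.

Let $u$ be a unit vector with $|u_c|,|u_w|\le1/4$, so that $\|\bar u\|>3/4$. With $v=\bar u/\|\bar u\|$ and $\lambda=(\|\bar u\|-u_w)/2\ge1/4$, we have $u=p+\nu$, where
$$p=\tfrac12(\|\bar u\|+u_w)(w+v),\qquad \nu=u_cc+\lambda(v-w).$$
Here $\nu^Tp=0$, and $\nu^Ty\le(u_c+\lambda)y_c\le0$ for all $y\in C$. The point $q=\min\{t,1/\|p\|\}\,p$ lies in $C$. Moreover $tu-q=t\nu+aq$, where $a\ge0$ and $a=0$ unless $\|q\|=1$. By \eqref{eq:normal}, $q=P_C(tu)$, and $f(q)=0$.

Now run the method with every evaluation answered by $0$. The vectors it uses are independent of $(c,w)$. The spherical cap $\{c\mid c^Tu>1/4\}$ has measure at most $e^{-n/32}$ \cite[Lemma~2.2]{Ball}. Hence, with probability at least $1-4Ne^{-n/32}$, all the nonzero vectors used satisfy the above bounds after normalization. In that event the true run coincides with this one. By averaging, some fixed pair $(c,w)$ gives at least the same probability.
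\end{proof}

In particular, for $n\ge256$ there is a convex set on which the algorithm of \cite{JLM} never leaves a nonstationary point. The proposition also covers any method that treats $f\circ P_C$ as an unconstrained black box. An efficient blind method must therefore make moves from points that have not improved the objective.

\section{Searching along composite curves}\label{sec:curves}

Let $m=2n$ and $(b_1,\dots,b_m)=(e_1,\dots,e_n,-e_1,\dots,-e_n)$. We follow the coordinate curves one after another, without returning to the starting point.

\begin{definition}
The \emph{sweep} from $z\in C$ with stepsize $t>0$ consists of the points
$$p_0=z,\qquad p_l=P_C(p_{l-1}+tb_l),\quad l=1,\dots,m.$$
Its \emph{velocities}, \emph{residuals} and \emph{drift} are, respectively,
$$d_l=\frac{p_l-p_{l-1}}{t},\qquad r_l=b_l-d_l,\qquad s=\frac{p_m-p_0}{t}.$$
\end{definition}

By \eqref{eq:normal}, $r_l^T(p_l-y)\ge0$ for all $y\in C$. Taking $y=p_{l-1}$ gives $r_l^Td_l\ge0$. Since $d_l+r_l$ is a unit vector, it follows that
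$$\|d_l\|\le1,\qquad\|r_l\|\le1,\qquad\|s\|\le m.$$
The commanded steps sum to zero, so $\sum_lr_l=-s$. This identity lets the drift control every residual.

\begin{lemma}\label{le:sweep}
For every $y\in C$ and every $l$,
$$0\le r_l^T(p_l-y)\le m^2t+s^T(y-z).$$
\end{lemma}

\begin{proof}
The $m$ numbers $r_l^T(p_l-y)$ are nonnegative. Their sum is $\sum_lr_l^T(p_l-z)+s^T(y-z)$, and $\|p_l-z\|\le mt$.
\end{proof}

We need two counting arguments of a known type, whose proofs we include. The first is an approximate form of Rankin's bound on vectors at pairwise nonacute angles \cite{Ran}. The second is the determinant argument used to bound the eluder dimension of linear functions \cite{RVR}.

\begin{lemma}\label{le:obtuse}
If unit vectors $u_1,\dots,u_q\in\R^n$ satisfy $u_i^Tu_j\le1/(6n)$ for $i\ne j$, then $q\le3n$.
\end{lemma}

\begin{proof}
The Gram matrix $H$ has trace $q$, rank at most $n$ and entries in $[-1,1]$. The sum of its entries is nonnegative. Therefore
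$$\frac{q^2}{n}\le\sum_{i,j}H_{ij}^2\le\sum_{i,j}|H_{ij}|\le2\sum_{i,j}\max\{H_{ij},0\}\le2q+\frac{q^2}{3n},$$
which gives $q\le 3n$.
\end{proof}

\begin{lemma}\label{le:det}
Let $\alpha\in(0,1]$, and let $v_j,w_j\in\R^n$, $j=1,\dots,2n$, have norm at most one. If $|v_j^Tw_i|\le\alpha$ whenever $i<j$, then $|v_j^Tw_j|\le2\sqrt{n\alpha}$ for some $j$.
\end{lemma}

\begin{proof}
Suppose not, and let $A_j=\alpha^2I+\sum_{i\le j}w_iw_i^T$. Then $v_j^TA_{j-1}v_j\le2n\alpha^2$, and the Cauchy--Schwarz inequality gives
$$4n\alpha<(v_j^Tw_j)^2\le2n\alpha^2\,w_j^TA_{j-1}^{-1}w_j.$$
Thus $\det A_j/\det A_{j-1}=1+w_j^TA_{j-1}^{-1}w_j>2/\alpha$ for each $j$. Since $\det A_0=\alpha^{2n}$, we get $\det A_{2n}>4^n$. However, $\det A_{2n}\le(\operatorname{tr}A_{2n}/n)^n\le3^n$.
\end{proof}

\begin{definition}
Given an accuracy $\delta\in(0,1]$ and a radius $\rho>0$, let
$$\theta=\Big(\frac{\delta}{11n^2}\Big)^2,\qquad\omega=\frac{\theta^2}{72n^3},\qquad t_j=\frac{\delta\rho}{8n^3}\,\omega^{j-1}.$$
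The \emph{$(\delta,\rho)$-cascade} from $x\in C$ consists of $10n$ consecutive sweeps. Sweep $j$ has stepsize $t_j$ and starts at $z^j$, where $z^1=x$ and $z^{j+1}$ is the last point of sweep $j$. We mark the quantities of sweep $j$ by a superscript and write $D^j=[d_1^j\ \cdots\ d_n^j]\in\R^{n\times n}$.
\end{definition}

A cascade consists of $20n^2$ coordinate moves, whatever the accuracy. The commanded steps depend on neither $C$ nor $x$, and no evaluation is made. The following theorem is the basis of our method.

\begin{theorem}\label{th:cascade}
Let $C$ be closed and convex, and let $x\in C$. All points of the $(\delta,\rho)$-cascade from $x$ lie within distance $\rho$ of $x$. For more than half of the indices $j\in\{1,\dots,10n\}$, we have $\|D^j-(D^j)^TD^j\|\le\delta$ and
\begin{equation}\label{eq:fix}
\|D^j(y-x)-(y-x)\|\le\delta\,(\|y-x\|+\rho)\qquad\forall\,y\in C.
\end{equation}
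\end{theorem}

\begin{proof}
Since $\omega\le1/2$, the polygonal path formed by sweeps $i,i+1,\dots$ has length at most $2mt_i$. We use this bound repeatedly. The first claim follows from $2mt_1\le\rho$.

\emph{Step 1: few sweeps have a large drift.} Let $i<j$. Lemma~\ref{le:sweep}, applied to sweep $j$ with $y=z^i$, gives $(s^j)^T(z^j-z^i)\le m^2t_j$. Also,
$$z^j-z^i=t_is^i+(z^j-z^{i+1}),\qquad\|z^j-z^{i+1}\|\le2m\omega t_i.$$
Using $\|s^j\|\le m$ and $t_j\le\omega t_i$, we obtain
$$(s^j)^Ts^i\le3m^2\omega=\frac{\theta^2}{6n}.$$
Call sweep $j$ \emph{closed} if $\|s^j\|\le\theta$. The normalized drifts of the other sweeps satisfy the hypothesis of Lemma~\ref{le:obtuse}. Hence at least $7n$ sweeps are closed.

\emph{Step 2: in most closed sweeps, residuals are almost orthogonal to velocities.} Let sweep $j$ be closed. Apply Lemma~\ref{le:sweep} to $y,y'\in C$ and subtract, to get
\begin{equation}\label{eq:chord}
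|(r_l^j)^T(y-y')|\le m^2t_j+\theta\max\{\|y-z^j\|,\|y'-z^j\|\}.
\end{equation}
Take $y,y'$ to be consecutive points of an earlier sweep $i<j$, and divide by $t_i$. For all $l,l'$ this gives
$$|(r_l^j)^Td_{l'}^i|\le m^2\omega+2m\theta\le5n\theta\le1.$$
Suppose that $2n$ closed sweeps each had a pair $(l,l')$ with $|(r_l^j)^Td_{l'}^j|>5n\sqrt\theta$. List these residuals as the $v$'s and these velocities as the $w$'s, in chronological order. With $\alpha=5n\theta$ we have $2\sqrt{n\alpha}<5n\sqrt\theta$, so Lemma~\ref{le:det} is contradicted. Therefore at least $5n+1$ sweeps are closed and satisfy
\begin{equation}\label{eq:orth}
|(r_l^j)^Td_{l'}^j|\le5n\sqrt\theta\qquad\forall\,l,l'.
\end{equation}

\emph{Step 3: these sweeps have the required properties.} Fix one of them, and let $D=D^j$ and $R=I-D=[r_1^j\ \cdots\ r_n^j]$. By \eqref{eq:orth},
$$\|D-D^TD\|=\|R^TD\|\le5n^2\sqrt\theta\le\delta.$$
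The identity $R-R^T=D^TR-R^TD$ then gives $\|R-R^T\|\le10n^2\sqrt\theta$. For $y\in C$, inequality \eqref{eq:chord} with $y'=x$ gives
$$|(r_l^j)^T(y-x)|\le m^2t_1+\theta(\|y-x\|+2mt_1)\le\theta\|y-x\|+2m^2t_1.$$
Consequently,
\begin{align*}
\|R(y-x)\|&\le\|R-R^T\|\,\|y-x\|+\|R^T(y-x)\|\\
&\le(10n^2\sqrt\theta+\sqrt n\,\theta)\|y-x\|+2\sqrt n\,m^2t_1\\
&\le11n^2\sqrt\theta\,\|y-x\|+8n^3t_1=\delta(\|y-x\|+\rho).\qedhere
\end{align*}
\end{proof}

\begin{remark}
Theorem~\ref{th:cascade} takes the place of the positive spanning property in \cite[Prop.~3.5]{JLM}. It says that every feasible displacement $v$ is approximately $\sum_iv_id_i^j$. The coefficients are the coordinates of $v$ itself, which is why the unknown velocities never have to be identified. The use of widely separated scales is reminiscent of lexicographic differentiation \cite{Nes}. Here the scales are fixed in advance and work for all sets.
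\end{remark}

\section{The algorithmic scheme}\label{sec:alg}

In this section $f$ is continuously differentiable and bounded below on $C$. To cover both Lipschitz and merely continuous gradients, we use the condition
\begin{equation}\label{eq:smooth}
\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|+\xi\qquad\forall\,x,y\in C,
\end{equation}
where $L>0$ and $\xi\ge0$.

\subsection{First-order method}

Suppose for the moment that a gradient estimate $h$ at $x\in C$ is given. For $\zeta>0$, we call $x^+\in C$ an \emph{$(h,\zeta)$-step} from $x$ if
\begin{equation}\label{eq:step}
h^T(x^+-y)+2L\|x^+-y\|^2\le2L\|x-y\|^2+\zeta^2/L\qquad\forall\,y\in C.
\end{equation}
A blind method can produce such a point in either of two ways.

\begin{lemma}\label{le:step}
Each of the following is an $(h,\zeta)$-step from $x$:
\begin{enumerate}
\item[(a)] the point $P_C(x-h/(4L))$;
\item[(b)] the point reached from $x$ by $Q$ repetitions of the consecutive coordinate moves $-h_ie_i/(4LQ)$, $i=1,\dots,n$, where $Q\ge1$ satisfies $\|h\|_1^2(4+\ln Q)\le8\zeta^2Q$.
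\end{enumerate}
\end{lemma}

The proof uses standard first-order arguments and is given in Appendix~\ref{app}. The next lemma shows that $h$ only needs to be accurate along feasible displacements.

\begin{lemma}\label{le:decrease}
Let \eqref{eq:smooth} hold with $\xi\le\zeta$, and suppose that
\begin{equation}\label{eq:acc}
|(h-\nabla f(x))^T(y-x)|\le\zeta\|y-x\|+\zeta^2/L\qquad\forall\,y\in C.
\end{equation}
If $\pi_L(x)>16\zeta$, then every $(h,\zeta)$-step $x^+$ from $x$ satisfies $f(x^+)\le f(x)-8\zeta^2/L$.
\end{lemma}

\begin{proof}
Let $g=\nabla f(x)$, $\bar x=P_C(x-g/L)$, $a=\|\bar x-x\|$, $d=x^+-x$ and $\kappa=\zeta^2/L$. By \eqref{eq:normal}, $g^T(\bar x-x)\le-La^2$. Inequality \eqref{eq:step} with $y=x$ gives
$$h^Td\le-2L\|d\|^2+\kappa.$$
With $y=x+(\bar x-x)/4$, inequalities \eqref{eq:step} and \eqref{eq:acc} give
$$h^Td\le h^T(y-x)+\frac{La^2}{8}+\kappa\le-\frac{La^2}{8}+\frac{\zeta a}{4}+2\kappa.$$
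By \eqref{eq:smooth} and \eqref{eq:acc}, $f(x^+)-f(x)\le h^Td+2\zeta\|d\|+\kappa+\frac L2\|d\|^2$. Substituting the average of the two bounds on $h^Td$, we get
$$f(x^+)-f(x)\le-\frac a{16}(La-2\zeta)+\frac52\kappa+\Big(2\zeta\|d\|-\frac L2\|d\|^2\Big).$$
Since $La>16\zeta$, the first term is at most $-14\kappa$. The last term is at most $2\kappa$, and the claim follows.
\end{proof}

\subsection{Derivative-free method}

Algorithm~\ref{alg} obtains $h$ from the function values along one sweep of a cascade. As in the method of Hooke and Jeeves \cite{HJ}, exploratory coordinate moves are followed by a combined step. Here the exploratory moves are made unconditionally, and only the combined step is tested for decrease.

\begin{algorithm}[ht]
\caption{Cascade search}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x^0\in C$, $L>0$, $G\ge\epsilon>0$.
\STATE Set $\delta=\epsilon/(32G)$ and $\rho=\epsilon/(32\sqrt n\,L)$. Evaluate $f(x^0)$.
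\FOR{$k=0,1,\dots$}
\STATE Perform the $(\delta,\rho)$-cascade from $x^k$.
\STATE Choose $J_k\subseteq\{1,\dots,10n\}$ and set $x^{k+1}=x^k$.
\FORALL{$j\in J_k$}
\STATE Set $h_i=(f(p_i^j)-f(p_{i-1}^j))/t_j$ for $i=1,\dots,n$.
\STATE Compute an $(h,\epsilon/16)$-step $x^+$ from $x^k$ by Lemma~\ref{le:step}.
\IF{$f(x^+)\le f(x^k)-\epsilon^2/(32L)$}
\STATE Set $x^{k+1}=x^+$, declare iteration $k$ successful and leave the inner loop.
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{deterministic version} takes $J_k=\{1,\dots,10n\}$ and returns $x^k$ at the first unsuccessful iteration. The \emph{randomized version} takes for $J_k$ a single index, drawn uniformly and independently of the past. It performs $K$ iterations and returns one of $x^0,\dots,x^{K-1}$, chosen uniformly. Both versions are blind.

\begin{lemma}\label{le:success}
Let \eqref{eq:smooth} hold. If $\|\nabla f(x^k)\|\le G$ and $\pi_L(x^k)>\epsilon+16\sqrt n\,\xi$, then more than half of the indices $j\in\{1,\dots,10n\}$ lead to a point that passes the decrease test.
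\end{lemma}

\begin{proof}
Let $g=\nabla f(x^k)$ and $\zeta=\epsilon/16+\sqrt n\,\xi$. Take any $j$ for which \eqref{eq:fix} holds. The segment $[p_{i-1}^j,p_i^j]$ lies in $C$ and within distance $\rho$ of $x^k$. By the mean value theorem and \eqref{eq:smooth}, $|h_i-g^Td_i^j|\le L\rho+\xi$. Hence $\|h-(D^j)^Tg\|\le\sqrt n(L\rho+\xi)$. For $y\in C$ and $v=y-x^k$,
\begin{align*}
|(h-g)^Tv|&\le|g^T(D^jv-v)|+\sqrt n(L\rho+\xi)\|v\|\\
&\le G\delta(\|v\|+\rho)+\sqrt n(L\rho+\xi)\|v\|\le\zeta\|v\|+\zeta^2/L.
\end{align*}
Thus \eqref{eq:acc} holds. An $(h,\epsilon/16)$-step is also an $(h,\zeta)$-step, so Lemma~\ref{le:decrease} gives a decrease of at least $8\zeta^2/L\ge\epsilon^2/(32L)$. By Theorem~\ref{th:cascade}, this applies to more than half of the indices.
\end{proof}

The main complexity result now follows.

\begin{theorem}\label{th:smooth}
Let $C$ be any nonempty closed convex set. Suppose that $\nabla f$ is $L$-Lipschitz on $C$ and that $\|\nabla f\|\le G$ on $\{x\in C\mid f(x)\le f(x^0)\}$. Let $\Delta>0$ satisfy $f(x^0)-\inf_Cf\le\Delta$, and put $T=32L\Delta/\epsilon^2$.
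\begin{enumerate}
\item[(i)] The deterministic version returns a point with $\pi_L\le\epsilon$ after at most $T+1$ iterations and $1+10n(n+2)(T+1)$ evaluations.
\item[(ii)] The randomized version uses at most $1+(n+2)K$ evaluations and returns a point with $\pi_L\le\epsilon$ with probability at least $1-2T/K$. In particular, $O(n(1+L\Delta/\epsilon^2))$ evaluations give probability at least $2/3$.
\item[(iii)] With steps of type (a), an iteration uses at most $20n^2+10n$ moves. With steps of type (b), all moves are coordinate moves, and $O(n^3(G/\epsilon)^2\log(nG/\epsilon))$ of them suffice for each step.
\end{enumerate}
\end{theorem}

\begin{proof}
The values $f(x^k)$ are nonincreasing, so Lemma~\ref{le:success} applies at every iteration with $\xi=0$. There are at most $T$ successful iterations, and trying one index costs at most $n+2$ evaluations.

In the deterministic version, an iteration with $\pi_L(x^k)>\epsilon$ is successful. This proves (i). In the randomized version, such an iteration is successful with conditional probability at least $1/2$. Therefore
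$$\frac12\sum_{k<K}\Pr\big(\pi_L(x^k)>\epsilon\big)\le\E[\text{number of successful iterations}]\le T,$$
which proves (ii).

For (iii), a cascade has $20n^2$ moves and at most $10n$ steps are tried. Every sweep gives $|h_i|\le G+L\rho\le2G$. Hence the least admissible $Q$ in Lemma~\ref{le:step} is $O((nG/\epsilon)^2\log(nG/\epsilon))$, and a step of type (b) has $nQ$ moves.
\end{proof}

\begin{remark}
For $C=\R^n$ one may take $G=\sqrt{2L\Delta}$. In that case Peng, Tang and Jia \cite{PTJ} prove that deterministic methods need at least $nL\Delta/(500\epsilon^2)$ evaluations when $1\le L\Delta/\epsilon^2\le n/\log(en)$. They also report a concurrent lower bound of the same order for randomized methods in high dimension \cite[Table~1]{PTJ}. In that regime the order in (ii) cannot be improved, even without constraints. The order in (i) is that of the classical bound for unconstrained direct search \cite{Vic}.
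\end{remark}

Under the assumptions on $f$ made in \cite{JLM}, convergence requires no knowledge of the constants.

\begin{proposition}
Let $C$ be compact and convex, and let $f$ be continuously differentiable. For $\ell=1,2,\dots$, run the deterministic version with $L=G=\ell$ and $\epsilon=1/\ell$, each run after the first starting from the previous output. Every run is finite, and every accumulation point of the outputs is stationary.
\end{proposition}

\begin{proof}
Each run is finite because $f$ is bounded below. Condition \eqref{eq:smooth} holds with $L=\ell$ and
$$\xi_\ell=\max_{x,y\in C}\big(\|\nabla f(x)-\nabla f(y)\|-\ell\|x-y\|\big)\ge0.$$
Since $\nabla f$ is bounded and uniformly continuous on $C$, we have $\xi_\ell\to0$. For $\ell\ge\max_C\|\nabla f\|$, Lemma~\ref{le:success} shows that the output $y^\ell$ satisfies
$$\pi_1(y^\ell)\le\pi_\ell(y^\ell)\le1/\ell+16\sqrt n\,\xi_\ell.$$
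The claim follows from the continuity of $\pi_1$.
\end{proof}

\section{Nonsmooth objectives}\label{sec:nonsmooth}

We now assume that $f:C\to\R$ is $G$-Lipschitz and that $f+\frac\mu2\|\cdot\|^2$ is convex on $C$ for some $\mu\ge0$. Smoothing methods usually evaluate $f$ outside $C$, or else shrink $C$ toward a known interior ball \cite{FKM,Sha}. A blind method can do neither, and projecting the sample points biases the gradient estimate. We show that this bias can be compensated.

Fix a stepsize $t>0$. At the current point $x$, draw $u$ uniformly on the unit sphere and write $F(u)=f(P_C(x+tu))$. We consider two blind rules for the next point $x^+$. All random draws are independent.
\begin{itemize}
\item[(R1)] Draw $U$ uniformly in $[-1,1]$. Set $x^+=P_C(x+tu)$ if $F(u)\le f(x)+4GtU$, and $x^+=x$ otherwise.
\item[(R2)] With probability $1-\frac1{4n}$, set $x^+=P_C(x+tu)$ without evaluating $f$. Otherwise set $x^+=P_C(x-w)$, where $w=\frac n{4G}(F(u)-F(-u))u$.
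\end{itemize}
Rule (R1) is projected polling with a random form of threshold accepting \cite{DS}. It sometimes accepts an increase, so Proposition~\ref{pr:lower} does not apply. That random acceptance produces a gradient drift is classical for Metropolis chains \cite{GM}. Rule (R2) combines the two-point estimator of \cite{Sha} with unconditional moves.

For $y\in C$, let
$$\chi_y(z)=(z-P_C(z))^T(P_C(z)-y)\ge0.$$
By \eqref{eq:fejer}, projecting $z$ reduces the squared distance to $y$ by at least $2\chi_y(z)$. The same quantity bounds the bias.

\begin{lemma}\label{le:div}
Let $\varphi:\R^n\to\R$ be convex and $M$-Lipschitz, and let $x,y\in C$. Then
$$\frac nt\,\E\big[\varphi(P_C(x+tu))\,u^T(x-y)\big]\ge\varphi(x)-\varphi(y)-2Mt-\frac{nM}t\,\E\,\chi_y(x+tu).$$
\end{lemma}

\begin{proof}
Mollification preserves the hypotheses and approximates $\varphi$ uniformly, so we may assume that $\varphi$ is smooth. The map $P_C$ is nonexpansive and is the gradient of the convex function $z\mapsto\max_{v\in C}(z^Tv-\|v\|^2/2)$. Hence, for almost every $z$, it has a symmetric Jacobian $J$ with $0\preceq J\preceq I$.

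Write $p=P_C(z)$ and $q=\nabla\varphi(p)$. Since $P_C(p+a(z-p))=p$ for all $a\ge0$, we have $J(z-p)=0$. It follows that
$$\nabla\chi_y(z)=(I-J)(p-y),\qquad\operatorname{div}q=\operatorname{tr}(\nabla^2\varphi(p)J)\ge0.$$
Consider the locally Lipschitz field $V(z)=\varphi(p)(x-y)+\chi_y(z)q$. For almost every $z$ with $\|z-x\|\le t$, we have $\|p-x\|\le t$ and
\begin{align*}
\operatorname{div}V&\ge q^TJ(x-y)+q^T(I-J)(p-y)=q^T(p-y)+q^TJ(x-p)\\
&\ge\varphi(p)-\varphi(y)-Mt\ge\varphi(x)-\varphi(y)-2Mt.
\end{align*}
By the divergence theorem, the mean of $\operatorname{div}V$ over this ball equals $\frac nt\E[V(x+tu)^Tu]$. It remains to use $\chi_y\,q^Tu\le M\chi_y$.
\end{proof}

\begin{proposition}\label{pr:drift}
Let $x,y\in C$, with $\mu t\le G$ and $\mu\|x-y\|\le G$. Under either rule,
\begin{equation}\label{eq:drift}
\E\|x^+-y\|^2\le\|x-y\|^2-\frac t{4nG}\Big(f(x)-f(y)-\frac\mu2\|x-y\|^2\Big)+2t^2.
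\end{equation}
\end{proposition}

\begin{proof}
Put $A=\E[F(u)u^T(x-y)]$ and $X=\E\,\chi_y(x+tu)$. We first show that both rules satisfy
\begin{equation}\label{eq:both}
\E\|x^+-y\|^2-\|x-y\|^2\le-\frac A{4G}-\frac34X+\frac98t^2.
\end{equation}
By \eqref{eq:fejer},
\begin{equation}\label{eq:trial}
\|P_C(x+tu)-y\|^2-\|x-y\|^2\le2tu^T(x-y)+t^2-2\chi_y(x+tu).
\end{equation}
Under (R1), since $|F(u)-f(x)|\le Gt$, the acceptance probability given $u$ is
$$\frac12-\frac{F(u)-f(x)}{8Gt}\in\Big[\frac38,\frac58\Big].$$
Multiplying \eqref{eq:trial} by it and using $\E u=0$ gives \eqref{eq:both}.

Under (R2), the function $F(u)-F(-u)$ has mean zero and is $2Gt$-Lipschitz. The Poincar\'e inequality on the sphere bounds its second moment by $4G^2t^2/(n-1)$. Thus $\E\|w\|^2\le nt^2/2$, while $\E[w^T(x-y)]=nA/(2G)$. The left side of \eqref{eq:both} is therefore at most
$$\Big(1-\frac1{4n}\Big)(t^2-2X)+\frac1{4n}\Big(-\frac{nA}G+\frac{nt^2}2\Big),$$
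and \eqref{eq:both} follows again.

We next bound $A$. The function $f+\frac\mu2\|\cdot-x\|^2$ is convex and $2G$-Lipschitz on the convex set $\{v\in C\mid\mu\|v-x\|\le G\}$, which contains $x$, $y$ and all the points $P_C(x+tu)$. Infimal convolution with $2G\|\cdot\|$ extends it to a convex $2G$-Lipschitz function $\varphi$ on $\R^n$. Apply Lemma~\ref{le:div} to $\varphi$. On the ball $\|z-x\|\le t$, the gradient of $\frac\mu2\|P_C(z)-x\|^2$ has norm at most $\mu t$ almost everywhere. By the divergence theorem, this quadratic term contributes at most $\mu t\|x-y\|\le Gt$ to the left side of the lemma. Hence
$$\frac ntA\ge f(x)-f(y)-\frac\mu2\|x-y\|^2-5Gt-\frac{2nG}tX.$$
Substitute this into \eqref{eq:both}. The coefficient of $X\ge0$ becomes $\frac12-\frac34<0$, and that of $t^2$ becomes $\frac98+\frac5{4n}\le2$.
\end{proof}

Inequality \eqref{eq:drift} has the form of the usual stochastic subgradient inequality, and the geometry of $C$ does not appear in it. For $\mu>0$ we follow Davis and Drusvyatskiy \cite{DD}, both in the proof below and in measuring stationarity by
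$$\mathcal M(x)=2\mu\|x-\hat x\|,\qquad\hat x=\operatorname*{argmin}_{y\in C}\big(f(y)+\mu\|y-x\|^2\big).$$

\begin{theorem}\label{th:nonsmooth}
Let $C$ be any nonempty closed convex set. Apply (R1) or (R2) for $K\ge1$ iterations from $x^0$, and let $\bar x$ be chosen uniformly among $x^0,\dots,x^{K-1}$.
\begin{enumerate}
\item[(i)] Suppose that $\mu=0$ and that $x^*$ is a minimizer with $\|x^0-x^*\|\le R_0$. If $t=\epsilon/(16nG)$ and $K\ge128n^2G^2R_0^2/\epsilon^2$, then $\E f(\bar x)-f(x^*)\le\epsilon$.
\item[(ii)] Suppose that $\mu>0$, $f(x^0)-\inf_Cf\le\Delta$ and $\epsilon\le G$. If $t=\epsilon^2/(64nG\mu)$ and $K\ge2048n^2G^2\mu\Delta/\epsilon^4$, then $\E\,\mathcal M(\bar x)^2\le\epsilon^2$.
\end{enumerate}
Rule (R1) uses $K+1$ evaluations. Rule (R2) uses $K/(2n)$ in expectation, which for the least admissible $K$ is at most $1+64nG^2R_0^2/\epsilon^2$ in (i) and $1+1024nG^2\mu\Delta/\epsilon^4$ in (ii).
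\end{theorem}

\begin{proof}
For (i), sum \eqref{eq:drift} with $y=x^*$ to obtain
$$\E f(\bar x)-f(x^*)\le\frac{4nGR_0^2}{tK}+8nGt\le\epsilon.$$

For (ii), let $\Phi(x)=f(\hat x)+\mu\|\hat x-x\|^2$, so that $\inf_Cf\le\Phi\le f$ on $C$. The function minimized by $\hat x$ is $\mu$-strongly convex, whence $f(x)-f(\hat x)\ge\frac32\mu\|x-\hat x\|^2$. In particular $\mu\|x-\hat x\|\le G$, and our choice of $t$ gives $\mu t\le G$. Since $\Phi(x^+)\le f(\hat x)+\mu\|x^+-\hat x\|^2$, inequality \eqref{eq:drift} with $y=\hat x$ yields
$$\E\,\Phi(x^+)\le\Phi(x)-\frac t{16nG}\mathcal M(x)^2+2\mu t^2.$$
Summing over the iterations gives $\E\,\mathcal M(\bar x)^2\le16nG\Delta/(tK)+32nG\mu t\le\epsilon^2$. The evaluation counts follow from the definitions of the rules.
\end{proof}

\begin{remark}
The analysis of (R2) uses only the mean and second moment of $w$. It therefore remains valid if $f$ is an expectation of $G$-Lipschitz functions and both values defining $w$ come from the same fresh sample. For this stochastic two-point oracle, the order $nG^2R_0^2/\epsilon^2$ is optimal even when $C$ is a known ball \cite{DJWW}.
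\end{remark}

\section{Conclusions}\label{sec:concl}

The projected coordinate curves of \cite{JLM}, once composed, suffice for smooth black-box optimization over every closed convex set. Neither a description of the set nor the location of any iterate is needed, and the number of evaluations has the same order as without constraints. For nonsmooth convex and weakly convex objectives, projected random moves give guarantees that are also independent of the set.

These are oracle complexity results, and we have not tested the methods numerically. The stepsizes of a cascade span $O(n\log(nG/\epsilon))$ orders of magnitude, so Algorithm~\ref{alg} relies on very accurate function values. The rules of Section~\ref{sec:nonsmooth} use one inverse-polynomial sampling radius, but they need random directions and give only the rate $\epsilon^{-4}$ on smooth nonconvex problems. We do not know whether a blind method can attain $\epsilon^{-2}$ with inverse-polynomial steps, or whether the extra factor $n$ in the deterministic bound can be removed.

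\begin{thebibliography}{99}\small
\bibitem{AD} C. Audet and J.E. Dennis, \emph{Mesh adaptive direct search algorithms for constrained optimization}, SIAM J. Optim. 17 (2006).
\bibitem{Ball} K. Ball, \emph{An elementary introduction to modern convex geometry}, in Flavors of Geometry, Cambridge University Press, 1997.
\bibitem{Beck} A. Beck, \emph{First-Order Methods in Optimization}, SIAM, 2017.
\bibitem{CKR} A.L. Cust\'odio, E.H.M. Krulikovski and M. Raydan, \emph{A hybrid direct search and projected simplex gradient method for convex constrained minimization}, Optim. Methods Softw. 39 (2024).
\bibitem{DD} D. Davis and D. Drusvyatskiy, \emph{Stochastic model-based minimization of weakly convex functions}, SIAM J. Optim. 29 (2019).
\bibitem{DJWW} J.C. Duchi, M.I. Jordan, M.J. Wainwright and A. Wibisono, \emph{Optimal rates for zero-order convex optimization: the power of two function evaluations}, IEEE Trans. Inform. Theory 61 (2015).
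\bibitem{DS} G. Dueck and T. Scheuer, \emph{Threshold accepting: a general purpose optimization algorithm appearing superior to simulated annealing}, J. Comput. Phys. 90 (1990).
\bibitem{FKM} A.D. Flaxman, A.T. Kalai and H.B. McMahan, \emph{Online convex optimization in the bandit setting: gradient descent without a gradient}, SODA, 2005.
\bibitem{GSL} G. Galvan, M. Sciandrone and S. Lucidi, \emph{A parameter-free unconstrained reformulation for nonsmooth problems with convex constraints}, Comput. Optim. Appl. 80 (2021).
\bibitem{GM} S.B. Gelfand and S.K. Mitter, \emph{Weak convergence of Markov chain sampling methods and annealing algorithms to diffusions}, J. Optim. Theory Appl. 68 (1991).
\bibitem{GRVZ} S. Gratton, C.W. Royer, L.N. Vicente and Z. Zhang, \emph{Direct search based on probabilistic descent}, SIAM J. Optim. 25 (2015).
\bibitem{GH} D. Greenstein and N. Hallak, \emph{Randomized and oracle-based feasible directions methods for nonsmooth nonconvex constrained optimization}, arXiv:2611.07691 (2026).
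\bibitem{HJ} R. Hooke and T.A. Jeeves, \emph{``Direct search'' solution of numerical and statistical problems}, J. ACM 8 (1961).
\bibitem{HR} M. Hough and L. Roberts, \emph{Model-based derivative-free methods for convex-constrained optimization}, SIAM J. Optim. 32 (2022).
\bibitem{JLM} X. Jia, M. Lapucci and P. Mansueto, \emph{Projection-based curve pattern search for black-box optimization over smooth convex sets}, arXiv:2503.20616 (2025).
\bibitem{LT} R.M. Lewis and V. Torczon, \emph{Pattern search methods for linearly constrained minimization}, SIAM J. Optim. 10 (2000).
\bibitem{LST} S. Lucidi, M. Sciandrone and P. Tseng, \emph{Objective-derivative-free methods for constrained optimization}, Math. Program. 92 (2002).
\bibitem{NB} A. Nedi\'c and D.P. Bertsekas, \emph{Incremental subgradient methods for nondifferentiable optimization}, SIAM J. Optim. 12 (2001).
\bibitem{Nes} Yu. Nesterov, \emph{Lexicographic differentiation of nonsmooth functions}, Math. Program. 104 (2005).
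\bibitem{PTJ} Y. Peng, Z. Tang and W. Jia, \emph{Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace}, arXiv:2610.27550 (2026).
\bibitem{Ran} R.A. Rankin, \emph{The closest packing of spherical caps in $n$ dimensions}, Proc. Glasgow Math. Assoc. 2 (1955).
\bibitem{RR} L. Roberts and C.W. Royer, \emph{Polling set construction and worst-case complexity for direct search under polyhedral convex constraints}, Optimization Online (2026).
\bibitem{RVR} D. Russo and B. Van Roy, \emph{Eluder dimension and the sample complexity of optimistic exploration}, NeurIPS, 2013.
\bibitem{Sha} O. Shamir, \emph{An optimal algorithm for bandit and zero-order convex optimization with two-point feedback}, J. Mach. Learn. Res. 18 (2017).
\bibitem{SZ} O. Shamir and T. Zhang, \emph{Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes}, ICML, 2013.
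\bibitem{Vic} L.N. Vicente, \emph{Worst case complexity of direct search}, EURO J. Comput. Optim. 1 (2013).
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{le:step}}\label{app}

\begin{proof}
The point in (a) minimizes the $4L$-strongly convex function $y\mapsto h^Ty+2L\|y-x\|^2$ over $C$, which implies \eqref{eq:step}.

For (b) we combine the incremental estimate of \cite{NB} with the last-iterate argument of \cite{SZ}. Let $\lambda=1/(4LQ)$ and $c=\lambda\|h\|_1^2/2$, and let $u_q$ be the point reached after $q$ repetitions. Within one repetition, write $v_0=u_q$ and $v_i=P_C(v_{i-1}-\lambda h_ie_i)$. For $y\in C$,
$$\|v_i-y\|^2\le\|v_{i-1}-y\|^2-2\lambda h_ie_i^T(v_{i-1}-y)+\lambda^2h_i^2,\qquad\|v_i-u_q\|\le\lambda\sum_{l\le i}|h_l|.$$
Summing over $i$ gives
$$\|u_{q+1}-y\|^2\le\|u_q-y\|^2-2\lambda h^T(u_q-y)+2\lambda c.$$
For $0\le q<Q$, let $S_q$ be the average of $h^Tu_q,\dots,h^Tu_{Q-1}$. Summing once more,
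\begin{equation}\label{eq:suffix}
2\lambda(Q-q)(S_q-h^Ty-c)\le\|u_q-y\|^2-\|u_Q-y\|^2.
\end{equation}
With $y=u_q$ this gives $h^Tu_q\ge S_q-c$. For $q\le Q-2$, the identity $(Q-q)S_q=h^Tu_q+(Q-q-1)S_{q+1}$ then yields
$$S_{q+1}\le S_q+\frac c{Q-q-1}.$$
Hence $h^Tu_{Q-1}=S_{Q-1}\le S_0+c(1+\ln Q)$. Since $\|u_Q-u_{Q-1}\|\le\lambda\|h\|_1$, we obtain $h^Tu_Q\le S_0+c(3+\ln Q)$. Combining this with \eqref{eq:suffix} for $q=0$ gives
$$h^T(u_Q-y)+2L\|u_Q-y\|^2\le2L\|x-y\|^2+c(4+\ln Q).$$
The last term equals $\|h\|_1^2(4+\ln Q)/(8LQ)$, which is at most $\zeta^2/L$ by the choice of $Q$.
\end{proof}

\end{document}
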